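# On the Sharp Bound for the Proximation Parameter in a Restarted Matrix Secant Implementation of the Variable Metric Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The Broyden implementation of the variable metric proximal point algorithm (VMPPA) due to Qian and Burke restarts whenever the proposed step differs from the proximal step by more than a fraction $\tau$ of the latter's length. For $\tau=1/6$, under a quadratic growth condition and with summable relative errors, it is known to converge super-linearly if the proximation parameter satisfies $\lambda>16\|J\|$, where $J$ is the derivative of the inverse operator at the origin. We show that the best constant is 13, and more generally $1+2/\tau$ for $0<\tau\le1/2$. For each smaller constant we construct a strongly monotone linear operator, in a sufficiently large dimension, for which arbitrarily small errors cause infinitely many restarts from any nonoptimal starting point and prevent Q-super-linear convergence. The same behavior occurs with exact resolvents for a $C^\infty$ perturbation depending on the starting point. When $J$ is symmetric, the BFGS update can be restarted by the same rule, and its best constant is $1/\tau$.

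**Key Words** maximal monotone operator, variable metric proximal point algorithm, Broyden's method, restarts, super-linear convergence, lower bounds

## 1 INTRODUCTION

In [10], Qian and Burke combined the global theory of [2] with the local theory of [3] to obtain two super-linearly convergent methods for the inclusion
$$0\in T(z),$$
where $T$ is a maximal monotone operator on $\mathbb R^N$. There is no objective function on which to search, so a matrix secant step is accepted only if it is close to the proximal step. The admissible relative deviation is eventually at least $1/6$, and the proximation parameter is eventually a constant $\lambda$.

With $J=\nabla T^{-1}(0)$, Newton's step passes this test near the solution when $\lambda>6\|J\|$. The BFGS result [10, Theorem 3.1] holds in this range for symmetric $J$, but its proof requires that rejected matrices be kept in memory. The Broyden implementation discards a rejected matrix and restarts from the identity. Its convergence result [10, Theorem 3.2] requires $\lambda>16\|J\|$.

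In this paper we determine the cost of restarting. For the Broyden update, 16 can be replaced by 13 and by no smaller constant independent of the dimension. Thus restarts can continue forever even when Newton's step would use little more than half of the admissible deviation. Even for multiples of the identity operator, with arbitrarily small errors allowed, no constant below $19/2$ is sufficient. For the BFGS update and symmetric $J$, on the other hand, restarting costs nothing: the constant remains 6. Throughout, *super-linear* means Q-super-linear.

The number 13 has a simple origin. On a linear problem, Broyden's update multiplies the initial matrix error by a product of orthogonal projections. The worst case for the acceptance test is that this product reverses a vector. It is well known that freely chosen projections can turn a vector with almost no loss of length; see, for example, [6]. But Broyden's method chooses its own projections, and by Gay's theorem [5] it terminates within $2N$ steps. Our main observation is that, on a small perturbation of an upwind difference operator, the method's own projections can almost reverse a vector on which the initial error is almost maximal.

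Later variable metric methods, such as [9, 12], use different safeguards. We know of no improvement of the constant in [10, Theorem 3.2], and of no lower bound for it beyond the obvious value 6. Our upper bounds use standard tools: bounded deterioration [1], the Frobenius norm identity used in [7], and the preservation of eigenvalue bounds by the BFGS update (see [11]). The realization of prescribed iterates by disjoint smooth corrections is also a known device, used recently for the BFGS method in [8, 13].

The algorithm is recalled in Section 2. The upper bounds are proved in Section 3, and the examples are constructed in Section 4.

## 2 THE VARIABLE METRIC PROXIMAL POINT ALGORITHM

We use the Euclidean norm and the induced matrix norm. For $s\ne0$, write
$$P(s):=I-ss^T/\|s\|^2 .$$
Given proximation parameters $c_k\ge1$, set $D_k=(I+c_kT)^{-1}-I$.

**The VMPPA with Restarts:** Let $z^0\in\mathbb R^N$, $w^0\approx D_0(z^0)$, and $H_0=I$. For $k\ge0$, set
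$$s^k=H_kw^k,\qquad z^{k+1}=z^k+s^k,\qquad w^{k+1}\approx D_{k+1}(z^{k+1}),\qquad d^k=w^k-w^{k+1},$$
and compute a candidate $\hat H_{k+1}$ by one of the rules below. If the candidate is defined and
$$\|(I-\hat H_{k+1})w^{k+1}\|\le\tau_{k+1}\|w^{k+1}\|,\tag{2.1}$$
set $H_{k+1}=\hat H_{k+1}$. Otherwise set $H_{k+1}=I$. The latter event is called a *restart* at index $k+1$.

**Broyden Updating:** If $\langle s^k,H_kd^k\rangle\ne0$, set
$$\hat H_{k+1}=H_k+\frac{(s^k-H_kd^k){s^k}^TH_k}{\langle s^k,H_kd^k\rangle}.$$

**BFGS Updating:** If $\langle s^k,d^k\rangle\le0$, set $\hat H_{k+1}=H_k$. Otherwise set
$$\hat H_{k+1}=\Big(I-\frac{s^k{d^k}^T}{\langle s^k,d^k\rangle}\Big)H_k\Big(I-\frac{d^k{s^k}^T}{\langle s^k,d^k\rangle}\Big)+\frac{s^k{s^k}^T}{\langle s^k,d^k\rangle}.$$

The Broyden scheme is that of [10], where $\tau_k$ is written $\xi_k\tilde\gamma_k$. The BFGS scheme differs from that of [10] in that it discards rejected matrices. We consider only runs that do not reach a solution in finitely many steps.

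Put $A_k=H_k^{-1}$. The matrix
$$\hat A_{k+1}=A_k+(d^k-A_ks^k){s^k}^T/\|s^k\|^2\tag{2.2}$$
has determinant $\det(A_k)\langle s^k,H_kd^k\rangle/\|s^k\|^2$. Hence the Broyden candidate is defined exactly when $\hat A_{k+1}$ is nonsingular, and it then equals $\hat A_{k+1}^{-1}$.

## 3 SUPER-LINEAR CONVERGENCE

### 3.1 Hypotheses and Local Estimates

Fix $\tau\in(0,1/2]$. The following hypotheses are used in this section.

**(A1)** $T^{-1}(0)=\{\bar z\}$, and there are a matrix $J$ and a constant $C$ such that, for all $v$ near $0$, the set $T^{-1}(v)$ is nonempty and its elements $z$ satisfy $\|z-\bar z-Jv\|\le C\|v\|^2$.

**(A2)** $z^k\to\bar z$, and $\|w^k-D_k(z^k)\|\le\delta_k\|w^k\|$ with $\sum\delta_k<\infty$.

**(A3)** $c_k=\lambda$ and $\tau\le\tau_k\le1/2$ for all large $k$.

**Remark.** Hypotheses (H1)–(H4) of [10] imply (A1)–(A3) with $\tau=1/6$. Convergence of the iterates is supplied by [2, Theorem 19], as explained in [10, Section 3.3], and does not depend on the inequality $\lambda>16\|J\|$.

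Set
$$M=J/\lambda,\qquad G=(I+M)^{-1}.$$
Monotonicity of $T^{-1}$ gives $\langle Mv,v\rangle\ge0$ for all $v$. Hence $G$ exists and $\|G\|\le1$. In this section $\rho=\|M\|$.

**Lemma 3.1** *Suppose that (A1)–(A3) hold and $\rho<1/2$. Then the numbers*
$$\eta_k:=\|d^k-Gs^k\|/\|s^k\|$$
*are summable. If in addition $\|(A_k-G)s^k\|/\|s^k\|\to0$, then $z^k\to\bar z$ super-linearly.*

**Proof.** Take $\bar z=0$ and let $D=(I+\lambda T)^{-1}-I$. Since $z+D(z)\in T^{-1}(-D(z)/\lambda)$ and $\|D(z)\|\le\|z\|$, hypothesis (A1) gives $D(z)=-Gz+O(\|z\|^2)$. Therefore $r^k:=w^k+Gz^k$ satisfies
$$\|r^k\|=O(\delta_k+\|z^k\|)\,\|z^k\|.$$
With or without a restart, $\|s^k-w^k\|\le\|w^k\|/2$ for large $k$. It follows that $\|z^k\|/4\le\|s^k\|\le2\|z^k\|$ eventually. From
$$z^{k+1}=MGz^k+r^k+(s^k-w^k)$$
we get $\limsup\|z^{k+1}\|/\|z^k\|\le\rho+1/2<1$, so $\sum\|z^k\|<\infty$. The two assertions now follow from
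$$d^k-Gs^k=r^k-r^{k+1},\qquad Gz^{k+1}=r^k-(A_k-G)s^k.\qquad\blacksquare$$

### 3.2 Convergence of the Restarted Algorithms

**Theorem 3.1** *Let the VMPPA with restarts use Broyden updating, and suppose that (A1)–(A3) hold. If*
$$\lambda>(1+2/\tau)\|J\|,$$
*then there are only finitely many restarts and $z^k\to\bar z$ super-linearly.*

**Proof.** The condition on $\lambda$ says that $\rho<\tau/(2+\tau)$, so $2\rho/(1-\rho)<\tau$. Choose $\rho'\in(\rho,1)$ with $(\rho+\rho')/(1-\rho')<\tau$. By Lemma 3.1 there is a $k_0$, beyond which (A3) applies, such that
$$(1+\rho)\sum_{k\ge k_0}\eta_k<\rho'-\rho .$$
Define
$$F_k=G^{-1}A_k-I,\qquad \hat F_k=G^{-1}\hat A_k-I.\tag{3.1}$$
By (2.2),
$$\hat F_{k+1}=F_kP(s^k)+G^{-1}(d^k-Gs^k){s^k}^T/\|s^k\|^2,$$
and so $\|\hat F_{k+1}\|\le\|F_k\|+(1+\rho)\eta_k$.

Suppose that consecutive restarts occur at indices $j$ and $l$, where $k_0\le j<l$. Then $F_j=M$, and hence $\|\hat F_l\|\le\rho'<1$. Thus $\hat H_l$ is defined. For $w=w^l$ and $s=\hat H_lw$ we have $(I+\hat F_l)s=(I+M)w$, whence
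$$\|s-w\|\le\rho\|w\|+\rho'\|s\|\le(\rho+\rho')\|w\|+\rho'\|s-w\|.$$
So (2.1) holds at index $l$, a contradiction. The number of restarts is therefore finite.

After the last restart, (2.2) gives
$$\|A_{k+1}-G\|_F^2=\|A_k-G\|_F^2-\frac{\|(A_k-G)s^k\|^2}{\|s^k\|^2}+\eta_k^2 .$$
Summation shows that $\|(A_k-G)s^k\|/\|s^k\|\to0$, and Lemma 3.1 applies. $\blacksquare$

**Theorem 3.2** *Let the VMPPA with restarts use BFGS updating, and suppose that (A1)–(A3) hold with $J$ symmetric. If $\lambda>\|J\|/\tau$, then there are only finitely many restarts and $z^k\to\bar z$ super-linearly.*

**Proof.** All $H_k$ are symmetric positive definite, and $\langle s^k,d^k\rangle>0$ for large $k$ by Lemma 3.1. Put
$$X_k=G^{1/2}H_kG^{1/2},\qquad \hat X_k=G^{1/2}\hat H_kG^{1/2},\qquad P_k=P(G^{1/2}s^k).$$
Since $\|G^{-1/2}d^k-G^{1/2}s^k\|\le(1+\rho)\eta_k\|G^{1/2}s^k\|$, the BFGS formula gives
$$\|\hat X_{k+1}-(P_kX_kP_k+I-P_k)\|\le C'\eta_k(1+\|X_k\|)$$
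for large $k$ and some constant $C'$.

Let $\mathcal K$ be the set of symmetric matrices with spectrum in $[(1+\rho)^{-1},1]$. The map $X\mapsto P_kXP_k+I-P_k$ is nonexpansive and sends $\mathcal K$ into itself. Consequently,
$$2+\operatorname{dist}(\hat X_{k+1},\mathcal K)\le(1+C'\eta_k)\big(2+\operatorname{dist}(X_k,\mathcal K)\big).$$
At a restart, $X_j=G\in\mathcal K$. Hence all candidates from then up to and including the next restart lie within $2\exp(C'\sum_{k\ge j}\eta_k)-2$ of $\mathcal K$. This bound tends to zero as $j\to\infty$.

For $X\in\mathcal K$, the matrix $H=G^{-1/2}XG^{-1/2}$ has spectrum in $[(1+\rho)^{-1},1+\rho]$. Thus $\|I-H\|\le\rho<\tau$. It follows that a sufficiently late restart cannot be followed by another.

By [4, Theorem 3.2], BFGS updates that start from a positive definite matrix, with $\langle s^k,d^k\rangle>0$ and $\sum\eta_k<\infty$ for a symmetric positive definite $G$, satisfy $\|(A_k-G)s^k\|/\|s^k\|\to0$. Apply this to a tail of the run, and use Lemma 3.1. $\blacksquare$

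**Remark.** The constant $1/\tau$ is best possible. Take $N=1$, $T(z)=z/(\lambda\rho)$ with $\rho>\tau$, $\tau_k\equiv\tau$, and exact resolvents. Every candidate equals $1+\rho$ and is rejected, so $z^{k+1}=\rho z^k/(1+\rho)$.

## 4 SHARPNESS OF THE BOUND FOR BROYDEN UPDATING

From now on we use Broyden updating with $c_k\equiv\lambda$ and $\tau_k\equiv\tau$.

### 4.1 Linear Operators

Let $M$ have a positive definite symmetric part and satisfy
$$\|M\|<\min\{\tau,1/3\},$$
and let $T=(\lambda M)^{-1}$. Then $T$ is strongly monotone, $\bar z=0$, $J=\lambda M$, and $D_k(z)=-Gz$. Write the computed vectors as
$$w^k=-G(z^k-e^k),$$
so that $e^k=0$ means exact evaluation. In the notation (3.1), the algorithm reads
$$(I+F_k)s^k=e^k-z^k,\qquad \hat F_{k+1}=F_k+\frac{(z^{k+1}-e^{k+1}){s^k}^T}{\|s^k\|^2}.\tag{4.1}$$
Initially, and at each restart, $F_k=M$.

Without errors or restarts, (4.1) becomes the *free recursion*
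$$s^k=-(I+F_k)^{-1}z^k,\qquad z^{k+1}=-F_ks^k,\qquad F_{k+1}=F_kP(s^k).\tag{4.2}$$
It does not increase $\|F_k\|$. It is therefore defined, until it reaches the origin, for every initial pair $(F_0,z^0)$ with $\|F_0\|<1$. The next lemma is a form of Gay's theorem [5].

**Lemma 4.1** *Suppose that $\|F_0\|<1$ and that $z^0$ lies in an $m$-dimensional subspace $V$ invariant under $F_0$. Then the free recursion stays in $V$ and reaches $0$ in at most $2m$ steps. A step that reaches $0$ does not change the matrix.*

**Proof.** By (4.2), all steps lie in $V$ and all matrices leave $V$ invariant. Suppose that $z^0,z^1\ne0$, and let $V'=F_1V$. Since $F_1s^0=0$, we have $\dim V'<m$. Moreover, $z^2\in V'$ and $F_2V'=F_1P(s^1)V'\subset V'$. The bound follows by induction on $m$. Finally, $z^{k+1}=0$ means $F_ks^k=0$, and so $F_{k+1}=F_k$. $\blacksquare$

Call an index $k\ge1$ of a run *terminal* if $z^k\ne0$, $e^{k-1}=0$, and the choice $e^k=0$ would cause no restart at $k$ and would give $z^{k+1}=0$. Its *terminal matrix* is the matrix $F_k$ that this choice would produce. At a terminal index, an arbitrarily small error can send the next iterate in any direction.

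**Lemma 4.2** *Let $k$ be terminal with terminal matrix $F$, and suppose that $\|F_{k-1}\|<1$. Given $y\ne0$, take $e^k=\varepsilon(I+F)y$ and $e^{k+1}=0$. Then, for all sufficiently small $\varepsilon>0$:*

*(a) there is no restart at $k$, and $z^{k+1}$ is a nonzero multiple of $y$ with $\|z^{k+1}\|=O(\varepsilon)$;*

*(b) $\|\hat F_{k+1}-F\|=O(\varepsilon)$, and every $F$-invariant subspace containing $y$ is invariant under $\hat F_{k+1}$.*

**Proof.** For $\varepsilon=0$ we have $s^k=-z^k=(I+M)w^k$ and $Fz^k=0$. Since $\|M\|<\tau$, the test at index $k$ holds strictly. It therefore holds for small $\varepsilon$.

Put $h=(I+F)y$ and $v=s^{k-1}/\|s^{k-1}\|^2$. By (4.1), $F_k=F-\varepsilon hv^T$. Hence
$$(I+F_k)z^{k+1}=F_kz^k+\varepsilon h=\varepsilon(1-\langle v,z^k\rangle)h,\qquad (I+F_k)y=(1-\varepsilon\langle v,y\rangle)h,$$
and so
$$z^{k+1}=\varepsilon\,\frac{1-\langle v,z^k\rangle}{1-\varepsilon\langle v,y\rangle}\,y .$$
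Since $z^k=-F_{k-1}s^{k-1}$, we have $|\langle v,z^k\rangle|<1$. This proves (a). Next,
$$\hat F_{k+1}-F=-\varepsilon hv^T+z^{k+1}{s^k}^T/\|s^k\|^2 .$$
The range of this matrix lies in $\operatorname{span}\{y,Fy\}$, and $s^k\to-z^k\ne0$ as $\varepsilon\to0$. This proves (b). $\blacksquare$

We refer to the operation in Lemma 4.2 as a *jump to $y$*.

### 4.2 A Run That Reverses the Matrix Error

Let $q_1,\dots,q_n$ be the standard basis of $\mathbb R^n$, and let $\mathbf 1=\sum q_j$. For $\beta\in(0,1)$ and positive numbers $\mu_1,\dots,\mu_n$, define
$$b_j=\sum_{i=1}^j\beta^{j-i}q_i,\qquad Kq_j=\mu_jb_j,\qquad \Pi_j=P(b_1)\cdots P(b_j),\qquad\Pi_0=I.\tag{4.3}$$
We have $b_j=\beta b_{j-1}+q_j$ for $j\ge2$, and $q_j\perp b_i$ for $i<j$. Hence
$$\Pi_{j-1}b_j=q_j,\qquad\text{and so}\qquad \Pi_j=I-\sum_{i=1}^j\frac{q_ib_i^T}{\|b_i\|^2}.\tag{4.4}$$

We first show that the free recursion can produce the product $\Pi_n$ to any accuracy.

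**Lemma 4.3** *Suppose that the $\mu_j$ are distinct and $\|K\|<1$. Let $\mathcal U$ be an open set containing $K\Pi_n$. Let $\Omega_m$ be the set of pairs $(F_0,z^0)$ with $\|F_0\|<1$ for which the free recursion has $z^0,\dots,z^{m-1}\ne0$ and $F_m\in\mathcal U$. Then $\Omega_m$ is open and invariant under nonzero rescaling of $z^0$, and $(K,y)\in\Omega_{2n}$ for some $y$.*

**Proof.** Openness and scale invariance are immediate from (4.2). Put $K_j=K\Pi_j$ and
$$V_j=\operatorname{span}\{b_j,\dots,b_n\}=\operatorname{span}\{b_j,q_{j+1},\dots,q_n\}.$$
By (4.4), $K_{j-1}b_j=\mu_jb_j$ and $K_{j-1}q_l=\mu_lb_l$ for $l>j$. So $V_j$ is invariant under $K_{j-1}$. In the second displayed basis, the restriction is triangular with diagonal $\mu_j,\dots,\mu_n$.

We show by backward induction that there is a $y_j\in V_j$ with
$$(K_{j-1},y_j)\in\Omega_{2(n-j+1)}.$$
For $j=n$, take $y_n=b_n$. Both steps are nonzero multiples of $b_n$, and the resulting matrix is $K_n$.

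Suppose that $y_{j+1}$ has been found. Write $F=K_{j-1}$, $b=b_j$, $\mu=\mu_j$, and $B=K_j(I+K_j)^{-1}$. The map $B$ is invertible on $V_{j+1}$, so $Bg=y_{j+1}$ for some $g\in V_{j+1}$. Since $\mu$ is a simple eigenvalue of $F$ on $V_j$, we can write
$$g=tb+(F-\mu I)h\qquad\text{with }t\in\mathbb R,\ h\in V_j.$$
As $Bb=0$, this gives
$$B(F-\mu I)h=y_{j+1}.\tag{4.5}$$

Start the free recursion from $F_0=F$ and $z^0=-(I+F)(b+\varepsilon h)\in V_j$. Then
$$s^0=b+\varepsilon h,\qquad -z^1=\mu s^0+\varepsilon(F-\mu I)h.$$
Using $F_1s^0=0$, we obtain
$$s^1=\mu s^0+\varepsilon(I+F_1)^{-1}(F-\mu I)h,\qquad z^2=-\varepsilon F_1(I+F_1)^{-1}(F-\mu I)h .$$
As $\varepsilon\to0$, we have $s^0\to b$ and $s^1\to\mu b$. Hence $F_1$ and $F_2$ tend to $FP(b)=K_j$, and $-z^2/\varepsilon\to y_{j+1}$ by (4.5). For small $\varepsilon\ne0$, therefore, $z^0,z^1\neq0$ and $(F_2,z^2)\in\Omega_{2(n-j)}$. Take $y_j=z^0$, and finally $y=y_1$. $\blacksquare$

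We next choose the parameters so that the matrix $K\Pi_n$ fails the acceptance test.

**Lemma 4.4** *Let $\tau/(2+\tau)<\bar\rho<1$. There are $\beta$, $n$, and distinct positive $\mu_j$ such that $K$ has a positive definite symmetric part, $\|K\|<\bar\rho$, and $K\Pi_n$ belongs to the open set*
$$\mathcal U=\big\{F:\ \|F\|<1,\ \ \|(I+F)^{-1}(I+K)\mathbf 1-\mathbf 1\|>\tau\|\mathbf 1\|\big\}.$$

**Proof.** Choose $\rho\in(\tau/(2+\tau),\bar\rho)$. Then choose $\beta<1$ so close to 1 that
$$\frac{(1+\beta)\rho}{1-\beta\rho}>\tau.\tag{4.6}$$
First take all $\mu_j$ equal to $\rho(1-\beta)$. Then
$$K^{-1}=\frac{I-\beta L}{\rho(1-\beta)},\qquad\text{where } Lq_1=0,\quad Lq_j=q_{j-1}\ \ (j\ge2).$$
This is an upwind difference operator. It satisfies $\langle K^{-1}v,v\rangle\ge\|v\|^2/\rho$, so $K$ has a positive definite symmetric part and $\|K\|\le\rho$.

By (4.3) and (4.4),
$$(K\mathbf 1)_j=\rho(1-\beta^{n-j+1}),\qquad (\Pi_n\mathbf 1)_j=1-\frac{\langle b_j,\mathbf 1\rangle}{\|b_j\|^2}=1-\frac{1+\beta}{1+\beta^j}.$$
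Let $O(1)$ denote a vector whose norm stays bounded as $n\to\infty$ with $\beta$ and $\rho$ fixed. Then
$$K\mathbf 1=\rho\mathbf 1+O(1),\qquad\Pi_n\mathbf 1=-\beta\mathbf 1+O(1),\qquad K\Pi_n\mathbf 1=-\beta\rho\mathbf 1+O(1).$$
Since $\|(I+K\Pi_n)^{-1}\|\le(1-\rho)^{-1}$, it follows that
$$(I+K\Pi_n)^{-1}(I+K)\mathbf 1-\mathbf 1=\frac{(1+\beta)\rho}{1-\beta\rho}\,\mathbf 1+O(1).$$
As $\|\mathbf 1\|=\sqrt n$, inequality (4.6) gives $K\Pi_n\in\mathcal U$ for large $n$.

Fix such an $n$. All the required inequalities are strict, so they persist when the $\mu_j$ are perturbed slightly to make them distinct. $\blacksquare$

### 4.3 Infinitely Many Restarts

We say that a run *fails* if it converges to $0$ without reaching it, restarts infinitely often, and satisfies
$$\limsup_{k\to\infty}\|z^{k+1}\|/\|z^k\|>0 .$$

**Theorem 4.1** *Let $0<\tau\le1/2$, $\lambda\ge1$, and $0<c<1+2/\tau$. There are a dimension $N$ and a strongly monotone linear operator $T$ on $\mathbb R^N$ such that $J=T^{-1}$ satisfies*
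$$\lambda>\max\{c,1/\tau\}\,\|J\|$$
*and the following hold for every $z^0\ne0$.*

*(i) For every sequence $\delta_k>0$, there is a failing run from $z^0$ with $\|w^k-D_k(z^k)\|\le\delta_k\|w^k\|$ for all $k$.*

*(ii) There is a strongly monotone $C^\infty$ operator $\tilde T$ on $\mathbb R^N$, with $\tilde T-T$ vanishing to infinite order at $0$, for which the run from $z^0$ with exact resolvents fails. This operator satisfies (A1) with the same $J$.*

**Proof.** Apply Lemma 4.4 with $\bar\rho=\min\{1/c,\tau,1/3\}$, and let $y$ be given by Lemma 4.3. Identify $\mathbb R^N$, $N=n(n+1)$, with the $n\times(n+1)$ matrices under the Frobenius inner product. Let $M$ be left multiplication by $K$, and set $T=(\lambda M)^{-1}$.

For each $z\in\mathbb R^N$ there is a unit vector $a\in\mathbb R^{n+1}$ with $za=0$. The subspace
$$Z=\{xa^T:x\in\mathbb R^n\}\tag{4.7}$$
is orthogonal to $z$. Both $Z$ and $Z^\perp$ are invariant under $M$. Identifying $Z$ isometrically with $\mathbb R^n$, we have $M|_Z=K$.

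(i) We build the run in rounds. A round begins at an index $j$ with $F_j=M$, $e^j=0$, and $z^j\ne0$, and it ends at the next restart. All evaluations are exact except at jumps. Each jump is taken small enough to respect the tolerance $\delta_k$ and to preserve the inequalities
$$\|F_k\|<1/3,\qquad 0<\|z^{k+1}\|\le\|z^k\|/2.\tag{4.8}$$
Exact nonterminal steps satisfy the second inequality whenever the first holds.

We must show that every round can be brought to an end. If a restart interrupts the three stages below, there is nothing more to prove. Let $Z$ be the subspace (4.7) associated with $z^j$.

*Stage 1.* Evaluate exactly. By Lemma 4.1, the steps lie in $Z^\perp$ and a terminal index is reached. Its terminal matrix agrees with $M$ on $Z$.

*Stage 2.* Jump to $y\in Z$. By Lemma 4.2, the new matrix leaves $Z$ invariant and its restriction to $Z$ is as close to $K$ as we wish. The new iterate is a nonzero multiple of $y$. For a sufficiently small jump, this pair lies in $\Omega_{2n}$.

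Continue with exact evaluations. The first $2n$ iterates in $Z$ are nonzero, and the last of them is terminal by Lemma 4.1. A terminal step does not change the matrix. Hence the terminal matrix leaves $Z$ invariant and has its restriction in $\mathcal U$.

*Stage 3.* Jump to $(I+K)\mathbf 1\in Z$. The next vector $w$ is a nonzero multiple of $\mathbf 1$. For a sufficiently small jump, the next matrix $\hat F$ leaves $Z$ invariant and has its restriction in $\mathcal U$. Since $\hat H=(I+\hat F)^{-1}(I+M)$, the test (2.1) is violated and the round ends.

Repeating the construction gives infinitely many restarts, and $z^k\to0$ by (4.8). At every restart the evaluation is exact, so
$$z^{j+1}=Rz^j,\qquad R:=I-G=MG .$$
The matrix $R$ is nonsingular. Thus $\|z^{j+1}\|/\|z^j\|\ge\|R^{-1}\|^{-1}$ infinitely often, and the run fails.

(ii) Once the preceding part of the run is fixed, each jump may be taken as small as we please. For any $\eta>0$ we can therefore arrange that
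$$\|e^k\|\le\eta\min\{\|z^k\|,\|z^k\|^k\},\qquad\|M^{-1}e^k\|<\|z^k\|/8.\tag{4.9}$$
Let $\phi$ be a $C^\infty$ function supported in the unit ball and equal to 1 on the ball of radius $1/2$. Define
$$g(z)=\sum_k\phi\Big(\frac{4(z-z^k)}{\|z^k\|}\Big)\langle e^k,z-z^k\rangle,\qquad\psi=\nabla g .$$
By (4.8), the balls with centers $z^k$ and radii $\|z^k\|/4$ are disjoint. On the $k$th ball, the derivatives of $g$ of order $l$ are bounded by $C_l\|e^k\|\,\|z^k\|^{1-l}$, where $C_l$ depends only on $\phi$ and $l$. By (4.9), $g$ is $C^\infty$ and vanishes to infinite order at $0$, and $\psi$ has Lipschitz constant $O(\eta)$. Also, $\psi(z^k+M^{-1}e^k)=e^k$ for every $k$.

Set
$$\tilde T(p)=T\big(p-\psi(R^{-1}p)\big).\tag{4.10}$$
For small $\eta$, this operator is strongly monotone. It is therefore maximal monotone and has a $C^\infty$ inverse, whose derivative at $0$ is $J$. In particular, (A1) holds.

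Let $p^k=z^k+w^k=R(z^k+M^{-1}e^k)$. Then
$$\lambda\tilde T(p^k)=M^{-1}(p^k-e^k)=M^{-1}R(z^k-e^k)=-w^k .$$
Hence $w^k=(I+\lambda\tilde T)^{-1}(z^k)-z^k$ for every $k$. The run constructed in (i) is thus the exact run for $\tilde T$. $\blacksquare$

**Remark.** For $\tau=1/6$, the examples also satisfy all the conditions imposed in [10]. Besides (A1), summability of the absolute and relative errors, and $\lambda>6\|J\|$, these conditions are
$$0.95\le\xi_k<1,\qquad \xi_k\tilde\gamma_k\ge\tfrac16,\qquad\tilde\gamma_k\le\frac{\|D_k(z^k)\|}{2\|z^k\|+3\|D_k(z^k)\|},$$
$$\delta_k\le\tfrac37\min\{1,\|H_k\|^{-1}\}(1-\xi_k)\tilde\gamma_k .$$
Take $\xi_k=0.95$, $\tilde\gamma_k=1/5.7$, and a summable sequence $\delta_k\le10^{-3}$. Then $\xi_k\tilde\gamma_k=1/6$. For both $T$ and $\tilde T$ we have $\|z^k\|\le1.2\|D_k(z^k)\|$, and (4.8) gives $\|H_k\|<2$. The displayed conditions follow. Together with Theorem 3.1, this shows that **13 is the best dimension-independent constant for the super-linear convergence asserted in [10, Theorem 3.2].**

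### 4.4 Application to Convex Programming

The operator in Theorem 4.1 is not symmetric. A gap between the two restarted updates is nevertheless present for the simplest convex program.

**Theorem 4.2** *If $0<c<(3+\tau)/(2\tau)$, then Theorem 4.1 holds with $T$ a positive multiple of the identity and $\tilde T$ the gradient of a strongly convex $C^\infty$ function.*

**Proof.** Choose $\rho$ with
$$2\tau/(3+\tau)<\rho<\min\{1/c,\tau,1/3\},$$
and let $M=\rho I$ on $\mathbb R^n$. Since $R$ is now scalar, the operator (4.10) is a gradient. It remains only to show that, for a suitable $n$, every round can be ended by jumps, each of which may be arbitrarily small.

For a round beginning at $z^j$, choose an orthonormal basis with $q_1=z^j/\|z^j\|$. Set
$$E_i=-\frac\rho2\sum_{l<i}q_{l+1}q_l^T+\rho\sum_{l>i}q_lq_l^T,\qquad 1\le i\le n.$$
With $\mathbf 1=\sum q_l$, we have $E_n\mathbf 1=-\frac\rho2(\mathbf 1-q_1)$. Hence
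$$(1+\rho)(I+E_n)^{-1}\mathbf 1-\mathbf 1=\frac{3\rho}{2-\rho}\,\mathbf 1+O(1).\tag{4.11}$$
Since $3\rho/(2-\rho)>\tau$, we can fix $n$, independently of the round, so that this vector has norm greater than $\tau\|\mathbf 1\|$.

We claim that for each $i$, unless a restart intervenes, we can reach a terminal index with terminal matrix $F$ and find a unit vector $t$ such that:

- $Ft=0$, and $(F,t)$ is as close to $(E_i,q_i)$ as we wish;
- $t$ and all iterates of the round so far lie in $\operatorname{span}\{q_1,\dots,q_i\}$.

For $i=1$, one exact step gives a terminal index with $F=E_1$, and we take $t=q_1$.

Suppose that the claim holds for some $i<n$, and put $q=q_{i+1}$. All steps so far are orthogonal to $q$, so (4.1) gives $Fq=\rho q$. Thus $W=\operatorname{span}\{t,q\}$ is invariant under $F$. Jump to $(I+F)(t+q)$ and continue with exact evaluations. By Lemma 4.2, the iterates stay in $W$.

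In the free recursion from the limiting pair $\big(E_i,(I+E_i)(q_i+q)\big)$, the first three steps are nonzero multiples of $q_i+q$, $q$, and $q$. The resulting matrix is
$$E_iP(q_i+q)P(q)=E_{i+1}.$$
By continuity, the first three actual steps are nonzero, and the matrix after them is close to $E_{i+1}$. This matrix annihilates the unit direction $t'$ of the third step, which is close to $q$ after a choice of sign. By Lemma 4.1, the third or fourth step is terminal, and in either case this matrix is the terminal matrix. The claim follows.

At $i=n$, jump to $\mathbf 1$. By (4.11), sufficiently accurate approximations and a sufficiently small jump cause a restart. The rest of the proof of Theorem 4.1 applies unchanged. $\blacksquare$

The numerical experiments in [10] use $\tau=1/2$. At this level, the best constants are 5 for restarted Broyden updating and, when $J$ is symmetric, 2 for restarted BFGS updating.

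Some questions are not settled here. The dimension of our examples grows as $c$ approaches $1+2/\tau$, and we have not treated a fixed dimension or the case $\lambda=(1+2/\tau)\|J\|$. For symmetric $J$ and $\tau=1/6$, Theorems 3.1 and 4.2 only place the best Broyden constant between $19/2$ and 13. Finally, the examples rule out Q-super-linear convergence but not the weaker R-super-linear convergence.
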